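\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Up}{\mathcal{U}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Dec}{\mathfrak{D}}
\newcommand{\Sh}{\mathfrak{S}}
\newcommand{\No}{\mathbb{N}^{*}}
\newcommand{\spec}{\mathit{Spec}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Res}{\mathfrak{T}_{(f,\I)\text{-r}}}
\newcommand{\Fin}{\mathfrak{T}_{(f,\I)\text{-f}}}
\newcommand{\SI}{\mathfrak{T}_{\mathrm{SI}}}

\begin{document}

\title{Classifying generalizations of shininess}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
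\maketitle

\begin{abstract}
Toledo and Zohar extended shiny theory combination to two countable families of sharp methods for one-sorted theories: one between shininess and gentleness, and one that asks the weaker theory only for decidability and a condition on its spectra.
We determine all sharp one-sorted methods of either kind, and describe both sides of each.
For finitely many sorts, we merge the two families into one combination theorem, which is sharp when its parameters are effective.
The classification also extends to finitely many sorts, provided that conditions on spectra apply to each spectrum separately.
\end{abstract}

\section{Introduction}

Solvers for Satisfiability Modulo Theories (\textbf{SMT}) routinely receive formulas that mix symbols from several theories.
\emph{Theory combination} asks when decision procedures for the separate theories yield one for their union.
This can fail even for disjoint signatures \cite{Bonacina}, so each combination method comes with hypotheses.

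The Nelson--Oppen method \cite{NO} assumes that both theories are stably infinite.
The shiny method \cite{shiny} places the whole burden on one theory.
The gentle method \cite{gentle} asks less of that theory, and in exchange the other must have computable finite spectra \cite{CADE25}.
Przybocki, Toledo and Zohar \cite{POPL} introduced a Galois connection and the technique of test theories, and showed that these methods are \emph{sharp}: neither side can be enlarged.
More sharp methods, including uncountably many variants of gentleness, are found in \cite{POPL,closure}.

Closest to our work, Toledo and Zohar \cite{TZ} attached two sharp methods to each computable set $S$ of positive integers.
The first combines $S$-decidable with $S$-shiny theories, and interpolates between shininess and gentleness.
The second combines $S$-restricted with $S$-final theories, and needs no algorithm for the former besides a decision procedure.
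Their results are one-sorted, and leave open which other methods have these features.
We answer that question as follows.

\begin{enumerate}
\item With one sort, we find all sharp methods in which the membership of a decidable theory in one of the sides depends only on its set of spectra (Theorems~\ref{thm:round-sharp} and~\ref{thm:semantic}).
They correspond bijectively to pairs consisting of an idempotent map $f$ on cardinalities with $f(k)\geq k$, and an ideal of computably enumerable sets of fixed points of $f$.
The map need not be computable, and there are $2^{\aleph_0}$ such methods.
Nelson--Oppen is the only sharp method with both sides of this kind.

\item With finitely many sorts, we give a method in which the weaker theory answers \emph{queries} about its spectra and obeys \emph{rules} on them.
It contains both families of \cite{TZ}, and is sharp when the rules are effective (Theorems~\ref{thm:weak} and~\ref{thm:strong}).
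Conversely, a side of a sharp method that is defined by queries and by a condition on each spectrum can be defined by the same queries and by rules.
This holds for arbitrary conditions if the queries amount to decidability, and otherwise for conditions preserved under limits (Theorem~\ref{thm:rules}).

\item With finitely many sorts, we find all sharp methods between shininess and gentleness (Theorem~\ref{thm:interval}).
\end{enumerate}

Section~\ref{sec:prelim} fixes notation.
Sections~\ref{sec:round} and~\ref{sec:queries} present the methods, Section~\ref{sec:sharp} treats their sharpness, and Section~\ref{sec:class} proves the classification theorems.
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\No$ for the positive integers, $S_\omega$ for $S\cup\{\aleph_0\}$, and $[a,b]$ for an interval of $\No_\omega$.
Two sets \emph{meet} if they intersect, and otherwise they \emph{miss} each other.
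We abbreviate ``computably enumerable'' as c.e., and $H$ is the set of indices of Turing machines that halt on the empty input.

\subsection{First-order logic}

Fix a finite number $d\geq1$ of sorts.
Signatures are countable and effectively presented, and have exactly these sorts, with equality on each.
A \textbf{theory} is a set of sentences.
It is \textbf{decidable} if satisfiability of quantifier-free formulas in its models is decidable.
The letter $\phi$ always denotes a quantifier-free formula.
The \textbf{disjoint combination} $\T_1\sqcup\T_2$ is the union of the two theories, with all symbols except equality renamed apart.

Let $\Omega=(\No_\omega)^d$, ordered coordinatewise.
The \textbf{size} of an interpretation is the point of $\Omega$ listing the cardinalities of its domains, with every infinite one recorded as $\aleph_0$.
By the L\"owenheim--Skolem theorem, we may always take the domains to be countable.
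The \textbf{spectrum} $\spec_\T(\phi)$ is the set of sizes of models of $\T$ satisfying $\phi$.
These sets are the \emph{spectra of $\T$}.

\subsection{The space of sizes}

Let $\pi_n:\Omega\to[1,n]^d$ replace each coordinate $x$ by $\min(x,n)$.
The \textbf{$n$-cell} of $p$ is $Z_n(p)=\{q:\pi_n(q)=\pi_n(p)\}$.
Cells form a base for the usual compact metrizable topology on $\Omega$.
The \textbf{clopen} sets are the finite unions of cells.
They are finite objects, with computable Boolean operations and decidable equality.
For $d=1$ they are the finite subsets of $\No$ and their complements in $\Omega$.
For each clopen $C$, some sentence $\psi_C$ using only equality says that the size lies in $C$.

Put $\up p=\{q:q\geq p\}$.
A \textbf{cone} is a set $\up a$ with $a\in(\No)^d$.
We write $\Up$ for the collection of finite unions of cones (including $\emptyset$), $\Cl$ for that of clopen sets, and $\K$ for that of compact sets.
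A \textbf{cut} of $A$ is a set $A\cap W$ with $W\in\Up$.
We use the following facts freely.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Spectra are compact: if every $Z_n(p)$ meets $\spec_\T(\phi)$, then $\T\cup\{\phi\}\cup\{\psi_{Z_n(p)}:n\in\No\}$ has a model, whose size is $p$.
Cuts of spectra are spectra, of formulas that we can compute by adding disequalities between fresh variables.
\item Each point of a compact set lies below a maximal point of the set, found by maximizing one coordinate after another.
By Dickson's lemma, $\Omega$ has no infinite antichain.
So there are finitely many maximal points, and every union of cones belongs to $\Up$.
\item For $n$ greater than all finite coordinates of $p$, put $U_n(p)=\up\pi_n(p)$ and $V_n(p)=U_n(p)\setminus Z_n(p)$.
Both lie in $\Up$, as $V_n(p)$ consists of the points of $U_n(p)$ exceeding $p$ in one of its finite coordinates.
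Both decrease with $n$, and their intersections are $\up p$ and $\up p\setminus\{p\}$, respectively.
\item Disjoint compact sets are separated by a clopen set.
If the intersection of a decreasing sequence of compact sets misses a compact set, so does some term of the sequence.
\end{enumerate}

A sequence $(A_i)$ of compact sets is \textbf{computable} if $\pi_n[A_i]$ can be computed from $i$ and $n$.
A sequence of points is computable if the sequence of their singletons is; we need not be able to tell whether a coordinate is $\aleph_0$.
Sequences may be indexed by any effectively listed set.

\subsection{Theory combination and its Galois connection}

Two theories are \textbf{combinable} if their disjoint combination is decidable.
The next lemma is in \cite{gentle,POPL} for one sort.
We recall the standard argument, which is the same for several sorts (compare \cite{sorted}).

\begin{lemma}[Fontaine's lemma]\label{lem:fontaine}
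$\T_1$ and $\T_2$ are combinable iff one can decide, given $\phi_1$ and $\phi_2$, whether $\spec_{\T_1}(\phi_1)$ meets $\spec_{\T_2}(\phi_2)$.
\end{lemma}

\begin{proof}
Suppose $\phi_1$ and $\phi_2$ both imply the same complete set of equalities and disequalities between their shared variables.
Then $\phi_1\wedge\phi_2$ is satisfiable in $\T_1\sqcup\T_2$ iff the spectra meet, since countable models of equal size can be identified along bijections respecting those variables.
Purification and case splitting reduce any mixed formula to finitely many such conjunctions.
For the converse, rename the variables of $\phi_1$ and $\phi_2$ apart.\qed
\end{proof}

Following \cite{POPL}, for a set $X$ of decidable theories, $G(X)$ is the set of decidable theories combinable with every member of $X$.
The map $G$ reverses inclusions, and $X\subseteq G(G(X))$.
We call $X$ \textbf{closed} if equality holds, or equivalently if $X=G(Y)$ for some $Y$.
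A \textbf{sharp method} is a pair $(X,Y)$ with $X=G(Y)$ and $Y=G(X)$.
Thus the sides of sharp methods are the closed sets.

We recall the relevant properties of a decidable one-sorted theory $\T$.
It is \textbf{stably infinite} if its non-empty spectra contain $\aleph_0$; the set $\SI$ of such theories satisfies $G(\SI)=\SI$ \cite{POPL}.
For computable $S\subseteq\No$, following \cite{TZ}, $\T$ is:
\begin{itemize}
\item \textbf{$S$-decidable} if $n\in\spec_\T(\phi)$ can be decided for $n\in S$;
\item \textbf{$S$-shiny} if $\spec_\T(\phi)$ can be computed in the form $S_0$ or $S_0\cup[n,\aleph_0]$, with $S_0\subseteq S$ finite and $n\in\No$;
\item \textbf{$S$-restricted} if every spectrum contains $\aleph_0$ or is included in $S$;
\item \textbf{$S$-final} if, for satisfiable $\phi$, one can compute $n\in\No$ such that $\spec_\T(\phi)$ and $[n,\aleph_0]$ agree on $S_\omega$.
\end{itemize}
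\textbf{Shiny} means $\emptyset$-shiny, \textbf{gentle} means $\No$-shiny, and having \textbf{computable finite spectra} means being $\No$-decidable.

\section{First Generalization: Roundings}\label{sec:round}

In this section $d=1$.
In an $S$-restricted theory, a model of size $k$ guarantees either nothing further or an infinite model.
We allow it to guarantee a model of size at least $f(k)$.
We also control the set $\Max(\T)$ of finite numbers that are the maximum of some spectrum of $\T$.
By (F1), this set is c.e.\ when $\T$ is decidable.

\begin{definition}\label{def:round}
A \textbf{rounding} is a map $f:\Omega\to\Omega$ with $k\leq f(k)=f(f(k))$ for all $k$.
Let $S_f$ be its set of finite fixed points.
An \textbf{ideal} for $f$ is a collection $\I$ of c.e.\ subsets of $S_f$ that contains the finite ones and is closed under finite unions and c.e.\ subsets.
\begin{enumerate}
\item A decidable $\T$ is \textbf{$(f,\I)$-restricted} if $\Max(\T)\in\I$, and $f(k)\leq\max A$ for every spectrum $A$ of $\T$ and $k\in A$.
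\item A decidable $\T$ is \textbf{$(f,\I)$-final} if:
\begin{enumerate}[label=(\roman*)]
\item a spectrum containing $k$ contains every fixed point $m\geq f(k)$ of $f$, including $\aleph_0$;
\item for each $N\in\I$, some algorithm decides $n\in\spec_\T(\phi)$ given $\phi$ and $n\in N$ (it need not halt when $n\notin N$);
\item if $\I$ has an infinite member, then every non-empty spectrum meets $S_f$.
\end{enumerate}
\end{enumerate}
We denote these sets of theories by $\Res$ and $\Fin$.
\end{definition}

\begin{remark}\label{rem:S}
Let $f$ fix $S$ and send everything else to $\aleph_0$, and let $\I$ contain all c.e.\ subsets of $S$.
For computable $S$ we recover the $S$-restricted and $S$-final theories.
Indeed, (i) says that a non-empty spectrum contains $\aleph_0$ and meets $S$ in a final segment.
Its start can be found using (ii), together with (iii) if $S$ is infinite.
\end{remark}

\begin{theorem}\label{thm:round}
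If $\T_1$ is $(f,\I)$-restricted and $\T_2$ is $(f,\I)$-final, then $\T_1\sqcup\T_2$ is decidable.
\end{theorem}

\begin{algorithm}[t]
\caption{Deciding whether $A=\spec_{\T_1}(\phi_1)$ meets $B=\spec_{\T_2}(\phi_2)$. The set $N=\Max(\T_1)$ does not depend on the input.}\label{alg:round}
\begin{algorithmic}[1]
\If{$A=\emptyset$ or $B=\emptyset$} \Return false \EndIf
\If{$N$ is finite} $c\gets 1+\max(N\cup\{0\})$
\Else{} enumerate $N$ until some $c\in B$ appears
\EndIf
\If{$A$ meets $[c,\aleph_0]$} \Return true \EndIf
\State $m\gets\max A$
\State \Return whether $m\in B$
\end{algorithmic}
\end{algorithm}

\begin{proof}
By Lemma~\ref{lem:fontaine}, it suffices to verify Algorithm~\ref{alg:round}.
Let $A$ and $B$ be non-empty.
Then $\max A$ is a fixed point of $f$, and is at least $f(k)$ for all $k\in A$.
By (i), $A$ meets $B$ iff $\max A\in B$.

If $N$ is finite, then $\max A\geq c$ implies $\max A=\aleph_0\in B$.
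If $N$ is infinite, then $B$ contains all large elements of $S_f$ by (iii) and (i).
So the search for $c$, which is possible by (ii), terminates.
As $f(c)=c\in B$, again $\max A\geq c$ implies $\max A\in B$.
Finally, if $\max A<c$, we compute $\max A$ by (F1).
It lies in $N$, so (ii) decides whether it is in $B$.\qed
\end{proof}

\begin{example}
Let $f$ round each finite $k$ up to the least of $2,4,8,\ldots$ that is at least $k$, and let $\I$ contain all c.e.\ subsets of $S_f$.
A decidable theory is $(f,\I)$-restricted iff every finite maximum of a spectrum is in $S_f$.
The theory $\T_2$ of non-trivial Boolean algebras is $(f,\I)$-final: finitely generated subalgebras have computably bounded size, and a finite algebra embeds in all larger finite ones and in an infinite one.

Let $\T_1$ have nullary predicates $P_i$, and say that there are two, three or four elements, and exactly four if $P_i$ holds for some $i\in H$.
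Every satisfiable formula has a model of size four, where the $P_i$ are unconstrained.
So $\T_1$ is decidable and $(f,\I)$-restricted.
Neither family of \cite{TZ} covers this pair.
Neither theory is gentle, and $\T_1$ is not stably infinite, so it is never $S$-final.
If $\T_1$ is $S$-restricted, then $2,3\in S$, and so $\T_2$ is not $S$-final.
\end{example}

\begin{example}
Let $f$ be the identity and $\I$ the ideal of finite sets.
Being restricted now means that, for some $c$, every formula with a model of size at least $c$ has an infinite model.
Being final means that spectra are upward closed and that the theory is $\{n\}$-decidable for each $n$ separately.
\end{example}

\section{Second Generalization: Queries and Rules}\label{sec:queries}

We return to $d$ sorts, and allow the weaker theory both extra algorithms and restrictions on its spectra.

\begin{definition}
A \textbf{family} is a collection $\F\subseteq\K$ containing $\emptyset$ and $\Omega$ and closed under finite unions and cuts.
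A \textbf{query family} is a c.e.\ family $\Q$ of clopen sets.
We write $B\equiv_\F B'$ if $B$ and $B'$ meet the same members of $\F$.
\begin{enumerate}
\item $\T$ is \textbf{$\Q$-decidable} if an algorithm, given $\phi$ and $C\in\Q$, decides whether $\spec_\T(\phi)$ meets $C$.
For any $\Pp\subseteq\K$, we let $\Dec(\Q,\Pp)$ be the set of $\Q$-decidable theories with all spectra in $\Pp$.
\item $\T$ is \textbf{$(\Q,\F)$-shiny} if an algorithm, given $\phi$, returns $C\in\Q$ with $\spec_\T(\phi)\equiv_\F C$.
The set of these theories is $\Sh(\Q,\F)$.
\end{enumerate}
\end{definition}

From now on $\Q$ is a query family and $\F$ is a family.
The theories just defined are decidable, since $\Omega$ belongs to $\Q$ and $\F$.
The least family is $\Up$, and $\Up$-decidable simply means decidable.
The relation $\equiv_\F$ is preserved by unions, and by intersecting both sides with a member of $\Up$.
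We write $A\sim A'$ for $A\equiv_\Q A'$.

\begin{theorem}\label{thm:comb}
If $\T_1\in\Dec(\Q,\F)$ and $\T_2\in\Sh(\Q,\F)$, then $\T_1\sqcup\T_2$ is decidable.
\end{theorem}

\begin{proof}
Compute $C\in\Q$ with $C\equiv_\F\spec_{\T_2}(\phi_2)$, and ask whether $\spec_{\T_1}(\phi_1)$ meets $C$.
As $\spec_{\T_1}(\phi_1)\in\F$, this solves the problem of Lemma~\ref{lem:fontaine}.\qed
\end{proof}

Whether this method is sharp depends on $\F$.
The families that matter are the following.

\begin{definition}
A \textbf{$\Q$-rule} $p\Rightarrow C$ consists of a point $p\in\Omega$ and a set $C\in\Q$ meeting $\up p$.
A compact set $A$ \textbf{obeys} it if $p\in A$ implies that $A$ meets $C\cap\up p$.
For a set $R$ of rules, $\F_R$ is the family of compact sets obeying all of them.
\end{definition}

\begin{definition}
A compact $A$ is a \textbf{limit} of $\Pp\subseteq\K$ if, for every $n$, some $A'\in\Pp$ has $\pi_n[A']=\pi_n[A]$.
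We call $\Pp$ \textbf{limit-closed} if it contains its limits, that is, if it is closed in the Vietoris topology.
A family $\F$ is \textbf{effective} if it is limit-closed and the finite set $\F^{(n)}=\{\pi_n[A]:A\in\F\}$ can be computed from $n$.
\end{definition}

\begin{proposition}
If $d=1$, then $\F_R$ is limit-closed.
It is effective whenever one can decide which clopen sets obey $R$.
\end{proposition}

\begin{proof}
A rule $p\Rightarrow C$ can only be violated if $p$ is finite.
For large $n$, whether $A$ obeys it then depends only on $\pi_n[A]$.
Next, if $A\in\F_R$, the clopen set $\pi_n^{-1}[\pi_n[A]]$ is $A$ or $A\cup[n,\aleph_0]$, so it lies in $\F_R$.
Hence $\tau\subseteq[1,n]$ belongs to $\F_R^{(n)}$ iff $\pi_n^{-1}[\tau]$ obeys $R$.\qed
\end{proof}

\begin{table}[t]
\centering
\small
\setlength{\tabcolsep}{5pt}
\begin{tabular}{ccll}
\hline
$\Q$ & $R$ & $\Dec(\Q,\F_R)$ & $\Sh(\Q,\F_R)$\\
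\hline
$\Up$ & none & decidable & shiny\\
$\Cl$ & none & computable finite spectra & gentle\\
$\Up$ & $R_\emptyset$ & stably infinite & stably infinite\\
$\Cl$ & $R_\emptyset$ & both preceding properties & computable bounded spectra \cite{closure}\\
$\Q_S$ & none & $S$-decidable & $S$-shiny\\
$\Up$ & $R_S$ & $S$-restricted & $S$-final\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Known one-sorted methods as instances of Theorem~\ref{thm:comb}.}\label{tab:known}
\end{table}

\begin{example}\label{ex:known}
Let $d=1$ and let $S$ be computable.
Let $\Q_S$ consist of the sets $S_0$ and $S_0\cup[n,\aleph_0]$ with $S_0\subseteq S$ finite, and let $R_S$ consist of the rules $k\Rightarrow[n,\aleph_0]$ with $k\notin S$, where $n$ ranges over $\No$.
With no rules the family is $\K$, and $\equiv_\K$ is equality.
The family $\F_{R_S}$ consists of the finite subsets of $S$ and the sets containing $\aleph_0$.
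So $B\equiv_{\F_{R_S}}C$ means $B=C$ for finite clopen $C$, and $B\cap S_\omega=C\cap S_\omega$ for cofinite clopen $C$.
This gives Table~\ref{tab:known}.
Taking $\Q_{S'}$ together with $R_S$ uses both ideas of \cite{TZ} at once, for any two computable sets.
\end{example}

\begin{example}
Take a sort of elements and a sort of sets, and let $\infty=(\aleph_0,\aleph_0)$ and $S=\{(k,2^k):k\in\No\}\cup\{\infty\}$.
The rules $p\Rightarrow\up a$, for all $p\notin S$ and all cones $\up a$, say that a spectrum contains $\infty$ or is included in $S$.
This family is effective.
With $\Q=\Up$, the stronger theory must supply, for each satisfiable formula, a non-empty union of cones that agrees with its spectrum on $S$.
Nothing is asked about other sizes.
\end{example}

\section{Sharpness of the Methods}\label{sec:sharp}

\subsection{Test theories}

We use test theories in the sense of \cite{POPL}.
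Two devices below come from earlier work: hiding an undecidable set in the choice between two spectra \cite{POPL,TZ}, and turning running times into cardinalities \cite{Bonacina,POPL}.
One construction covers all our needs.
Given a sequence $\mathbf A=(A_i)$ of compact sets, let $\T_{\mathbf A}$ have nullary predicates $P_i$ and axioms
\[
\{P_i\to\neg P_j:i\neq j\}\cup\{P_i\to\neg\psi_C: C\in\Cl\text{ misses }A_i\}.
\]

\begin{lemma}\label{lem:test}
The spectra of $\T_{\mathbf A}$ form the least family containing all $A_i$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If all $A_i\in\F$, and one can decide from $i$ and $C\in\Q$ whether $A_i$ meets $C$, then $\T_{\mathbf A}\in\Dec(\Q,\F)$.
\item If from $i$ one can compute $C_i\in\Q$ with $A_i\equiv_\F C_i$, then $\T_{\mathbf A}\in\Sh(\Q,\F)$.
\item A decidable $\T$ is combinable with $\T_{\mathbf A}$ iff one can decide from $i$ and $\phi$ whether $A_i$ meets $\spec_\T(\phi)$.
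\end{enumerate}
\end{lemma}

\begin{proof}
The spectrum of $P_i$ is $A_i$, because $A_i$ is compact.
Split a formula into cases, each fixing the truth values of its predicates and the equalities between its variables.
The equalities are realizable exactly in the sizes of a computable cone $\up a$.
The spectrum of the case is $\up a$ if it makes no predicate true, $A_i\cap\up a$ if it makes just $P_i$ true, and empty otherwise.
So the spectrum of the formula is
\[
W\cup\bigcup_{i\in I}(A_i\cap W_i),
\]
where the finite set $I$ and $W,W_i\in\Up$ can be computed from the formula.
Conversely, every set of this form is a spectrum.
All claims follow from this expression, using (F1) and Lemma~\ref{lem:fontaine} for (c).\qed
\end{proof}

\begin{lemma}\label{lem:blind}
Let $A\sim A'$ be members of $\F$, and suppose one can decide which members of $\Q$ they meet.
Then each spectrum of a theory in $G(\Dec(\Q,\F))$ meets both $A$ and $A'$, or neither.
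\end{lemma}

\begin{proof}
Let $A_i=A$ for $i\in H$, and $A_i=A'$ otherwise.
Then $\T_{\mathbf A}\in\Dec(\Q,\F)$ by Lemma~\ref{lem:test}(a).
A spectrum meeting exactly one of the two sets would make $H$ decidable, by Lemma~\ref{lem:test}(c).\qed
\end{proof}

\subsection{Sharpness for queries and rules}

One half of sharpness holds for all sets of rules.

\begin{theorem}\label{thm:weak}
For every set $R$ of $\Q$-rules, $G(\Sh(\Q,\F_R))=\Dec(\Q,\F_R)$.
In particular, $\Dec(\Q,\F_R)$ is closed.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:comb} gives one inclusion.
Let $\T\in G(\Sh(\Q,\F_R))$.
Lemma~\ref{lem:test}(b,c), applied to an enumeration of $\Q$, shows that $\T$ is $\Q$-decidable.
Suppose a spectrum $A$ of $\T$ violates a rule $p\Rightarrow C$ of $R$.
By (F3) and (F4), some spectrum $A\cap U_n(p)$ contains $p$ and misses $C$.
Let $B_i=C\cup\{p\}$ for $i\in H$, and $B_i=C$ otherwise.
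The rule gives $B_i\equiv_{\F_R}C$, so $\T_{\mathbf B}\in\Sh(\Q,\F_R)$.
But $A\cap U_n(p)$ meets $B_i$ iff $i\in H$, contradicting Lemma~\ref{lem:test}(c).\qed
\end{proof}

For the other half we must extract an algorithm from combinability.
We first reduce $B\equiv_\F C$ to two inclusions.

\begin{lemma}\label{lem:KM}
Let $\F$ be limit-closed, and let $C$ range over clopen sets.
\begin{enumerate}[label=(\alph*)]
\item $\F$ contains the topological closure of any union of members, and the intersection of any decreasing sequence of members.
In particular, it has a largest member $K_C$ missing $C$.
\item The set $M_C=\{p\in C:K_C\cup\{p\}\in\F\}$ is compact.
For $A\in\F$, it contains every maximal point of $A\cap C$.
\item $B\equiv_\F C$ iff $B$ misses $K_C$ and $M_C\subseteq B$.
\item If $\F$ is effective, the sequences $(K_C)$ and $(M_C)$ are computable.
\item Suppose $A\subseteq K_C$ for every $C\in\Q$ missing $A$.
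Then there are $C_0\subseteq C_1\subseteq\cdots$ in $\Q$ such that $\hat A=\bigcap_kK_{C_k}$ lies in $\F$, includes $A$, and satisfies $\hat A\sim A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under $\pi_n$, the closure of a union has the same image as a finite subunion.
By (F4), a decreasing intersection has the same image as one of its terms.

(b) If $p_k\in M_C$ converge to $p$, then $p\in C$ and $K_C\cup\{p\}$ is a limit of the sets $K_C\cup\{p_k\}$.
So $M_C$ is compact.
Now let $p$ be maximal in $A\cap C$.
By (a) and (F3), both $A\cap\up p$ and $(A\cap\up p)\setminus\{p\}$ lie in $\F$.
The latter misses $C$, so it is included in $K_C$.
Hence $K_C\cup\{p\}=K_C\cup(A\cap\up p)\in\F$.

(c) For necessity, test $B\equiv_\F C$ on $K_C$ and on $K_C\cup\{p\}$ with $p\in M_C$.
For sufficiency, a member of $\F$ missing $C$ is included in $K_C$, and one meeting $C$ meets $M_C$ by (b).

(d) It suffices to treat those $n$ for which $C$ is a union of $n$-cells.
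Then $\pi_n[K_C]$ is the union of the $\tau\in\F^{(n)}$ missing $\pi_n[C]$.
Also, $t\in\pi_n[M_C]$ iff some $\tau\in\F^{(n)}$ has $\tau\cap\pi_n[C]=\{t\}$.
From left to right take $\tau=\pi_n[K_C\cup\{p\}]$, and from right to left use (b).

(e) Let $C_k$ be the union of the first $k$ sets in a list of the members of $\Q$ missing $A$.
Then $\hat A\in\F$ by (a).
It includes $A$, and misses every member of $\Q$ that $A$ misses.\qed
\end{proof}

The inclusion $M_C\subseteq B$ quantifies over infinitely many points.
To decide it we adapt Escard\'o's search over the one-point compactification of $\mathbb N$, its finite powers and their retracts \cite{Escardo}.
We give the proof because our algorithm for membership in $B$ may depend on the sequence of points being tested.

\begin{lemma}\label{lem:search}
Let $(M_i)$ be a computable sequence of compact sets, and let $B_i\subseteq\Omega$.
Suppose $\{j:p_j\in B_{i_j}\}$ is decidable for all computable sequences of indices $i_j$ and points $p_j\in M_{i_j}$.
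Then $\{i:M_i\subseteq B_i\}$ is decidable, and each $M_i\setminus B_i$ is compact.
\end{lemma}

\begin{proof}
Emptiness of $M_i$ is decidable, so assume all $M_i$ are non-empty.
Given $q\in\Omega$, define $t_n\in\pi_n[M_i]$ as follows.
Take $t_n=\pi_n(q)$ if this lies in $\pi_n[M_i]$, as it does for $n=1$.
Otherwise take the lexicographically least $t\in\pi_n[M_i]$ with $\pi_{n-1}(t)=t_{n-1}$.
There is a unique $r_i(q)\in M_i$ with $\pi_n(r_i(q))=t_n$ for all $n$.
The map $r_i$ fixes $M_i$, and $t_n$ is computable from $i$, $n$ and $\pi_n(q)$.
Replacing $B_i$ by $r_i^{-1}[B_i]$, we may therefore assume $M_i=\Omega$.

We decide $B_i=\Omega$ by induction on $d$, the case $d=0$ being the hypothesis.
Write points as $(q,x)$ with $x\in\No_\omega$.
Let $e_i(q)$ be the least finite $x$ with $(q,x)\notin B_i$, or $\aleph_0$ if there is none.
Then $q$ belongs to $B_i'=\{q:(q,x)\in B_i\text{ for all }x\}$ iff $(q,e_i(q))\in B_i$.
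Take computable sequences $(i_j)$ and $(q_j)$.
The hypothesis, applied to the points $(q_j,x)$ indexed by $j$ and finite $x$, lets us compute $\min(e_{i_j}(q_j),n)$.
So the points $(q_j,e_{i_j}(q_j))$ form a computable sequence, and a second application decides $q_j\in B'_{i_j}$.
The induction hypothesis now applies to $(B_i')$.

Finally, suppose $p\in B_i$ is a limit of points outside $B_i$.
Listing $\Omega$ gives a computable sequence, so by search we can compute points $p_n\in Z_n(p)\setminus B_i$.
Let $q_j=p_n$ if machine $j$ halts in exactly $n$ steps, and $q_j=p$ if it never halts.
This sequence is computable, since $\pi_m(q_j)=\pi_m(p)$ unless the machine halts within $m$ steps.
But $q_j\in B_i$ iff $j\notin H$, a contradiction.\qed
\end{proof}

\begin{theorem}\label{thm:strong}
If $\F$ is effective, then $G(\Dec(\Q,\F))=\Sh(\Q,\F)$.
Hence Theorem~\ref{thm:comb} is sharp for every effective family $\F_R$ defined by $\Q$-rules.
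\end{theorem}

\begin{proof}
By Theorems~\ref{thm:comb} and~\ref{thm:weak}, we need only show that each $\T\in G(\Dec(\Q,\F))$ is $(\Q,\F)$-shiny.
Write $B_\phi=\spec_\T(\phi)$.
We prove that $B_\phi\equiv_\F C$ is decidable, and that it holds for some $C\in\Q$.
Searching through $\Q$ then gives the required algorithm.

\emph{Deciding equivalence.}
For any computable sequence $(A_j)$ in $\F$, Lemma~\ref{lem:test}(a,c) lets us decide from $j$ and $\phi$ whether $A_j$ meets $B_\phi$.
So the set $I$ of pairs $(\phi,C)$, with $C$ clopen and $K_C$ missing $B_\phi$, is decidable.
For $(\phi,C)\in I$ and $p\in M_C$, we have $p\in B_\phi$ iff the member $K_C\cup\{p\}$ of $\F$ meets $B_\phi$.
Hence Lemma~\ref{lem:search} applies to the sets $M_C$ and $B_\phi$, indexed by $I$.
By Lemma~\ref{lem:KM}(c), $B_\phi\equiv_\F C$ is decidable.
We also learn that $M_C\setminus B_\phi$ is compact for $(\phi,C)\in I$.

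\emph{The largest member missing a spectrum.}
Fix $B=B_\phi$.
Let $E\in\F$ be the topological closure of the union of all members of $\F$ missing $B$.
We claim that $E$ misses $B$.
Otherwise take $p$ maximal in $E\cap B$, and $n$ such that $V_n(p)$ misses $E\cap B$.
Choose a clopen $C$ including $B\cup Z_n(p)$ and missing $E\cap V_n(p)$.
As $B\subseteq C$, we have $(\phi,C)\in I$.

Let $m\geq n$.
Since $p\in E$, some $A\in\F$ misses $B$ and meets $Z_m(p)$.
After a cut we may assume $A\subseteq U_m(p)$.
Now $A\cap V_m(p)\subseteq E\cap V_n(p)$ misses $C$, so $A\cap C=A\cap Z_m(p)$.
By Lemma~\ref{lem:KM}(b), a maximal point of this set lies in $M_C\setminus B$.
Thus the compact set $M_C\setminus B$ meets every $Z_m(p)$, and so contains $p$.
This contradicts $p\in B$, and proves the claim.

\emph{Finding a query.}
Choose a clopen $D\supseteq B$ missing $E$.
Then $E=K_D$, so we can decide which clopen sets $E$ meets.
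Lemma~\ref{lem:KM}(e) gives $\hat E=\bigcap_kK_{C_k}\in\F$ with $C_k\in\Q$, $E\subseteq\hat E$ and $\hat E\sim E$.
By Lemma~\ref{lem:blind}, $\hat E$ misses $B$.
By (F4) some $K_{C_k}$ misses $B$, and therefore equals $E$.
A member of $\F$ thus misses $B$ iff it is included in $E$, iff it misses $C_k$.
That is, $B\equiv_\F C_k$.\qed
\end{proof}

\begin{remark}
Effectiveness cannot be omitted.
Let $S$ be infinite with no infinite c.e.\ subset, and define $(f,\I)$ and $R_S$ as in Remark~\ref{rem:S} and Example~\ref{ex:known}.
The theory of infinite sets is $(f,\I)$-final, hence combinable with $\Res=\Dec(\Up,\F_{R_S})$.
Yet its spectrum $\{\aleph_0\}$ agrees on $S_\omega$ with no cone.
So the definition of $S$-finality has to change for non-computable $S$, as it does in Definition~\ref{def:round}.
\end{remark}

\subsection{Sharpness for roundings}

Here $d=1$ and $\Q=\Up$, so non-empty compact sets satisfy $A\sim A'$ iff they have the same maximum.
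Call a non-empty set $X$ of decidable theories \textbf{saturated} if, for all $\T_1,\T_2\in X$, some family $\F$ satisfies $\T_1,\T_2\in\Dec(\Up,\F)\subseteq X$.
By a spectrum of $X$ we mean a spectrum of one of its theories.

\begin{lemma}\label{lem:saturated}
Let $X$ be saturated.
Let $f(k)$ be the least maximum of a spectrum of $X$ containing $k$, and let $\I$ consist of the c.e.\ subsets of the sets $\Max(\T)$ with $\T\in X$.
Then $f$ is a rounding, $\I$ is an ideal for $f$, $X\subseteq\Res$, and $G(X)\subseteq\Fin$.
\end{lemma}

\begin{proof}
The theory of pure equality lies in every $\Dec(\Up,\F)$, so $\Omega$ is a spectrum of $X$ and $f$ is defined.
Its fixed points are the maxima of spectra of $X$, so it is a rounding.
For $\T_1,\T_2\in X$, the test theory listing the spectra of both is in $X$ by Lemma~\ref{lem:test}(a).
So $\I$ is closed under finite unions, and is an ideal for $f$.
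The inclusion $X\subseteq\Res$ holds by definition.
Let $B$ be a non-empty spectrum of some $\T'\in G(X)$.
We check the three conditions of finality.

(i) Since $\Omega\sim[n,\aleph_0]$, Lemma~\ref{lem:blind} shows that $B$ meets every cone, so $\aleph_0\in B$.
Let $k\in B$, and let $m\in S_f$ with $m\geq f(k)$.
Some spectrum $A$ of $X$ contains $k$ and has maximum $f(k)$.
By (F1), $\{m\}$ is also a spectrum of $X$.
Saturation gives a family $\F$ containing both, with $\Dec(\Up,\F)\subseteq X$.
As $A\cup\{m\}\sim\{m\}$, Lemma~\ref{lem:blind} yields $m\in B$.

(ii) Let $N\subseteq\Max(\T)$ with $\T\in X$.
Given $n\in N$, we can search for a formula whose spectrum in $\T$ has maximum $n$, and cut this spectrum to $\{n\}$.
Now apply Lemma~\ref{lem:fontaine} to $\T$ and $\T'$.

(iii) Suppose $\Max(\T)$ is infinite, where $\T\in\Dec(\Up,\F)\subseteq X$.
If machine $j$ halts in exactly $n$ steps, let $A_j=\{m\}$, where $m$ is the first number at least $n$ in a fixed enumeration of $\Max(\T)$.
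If it never halts, let $A_j=\Omega$.
These sets lie in $\F$, and running the machine for $l$ steps decides whether $A_j$ meets $[l,\aleph_0]$.
So $\T_{\mathbf A}\in X$.
If $B$ missed $S_f$, it would meet $A_j$ iff $j\notin H$, contradicting Lemma~\ref{lem:test}(c).\qed
\end{proof}

\begin{theorem}\label{thm:round-sharp}
For every rounding $f$ and ideal $\I$ for $f$, we have $G(\Res)=\Fin$ and $G(\Fin)=\Res$.
Different pairs $(f,\I)$ give different methods.
\end{theorem}

\begin{proof}
Put $X=\Res$.
For $N\in\I$, let $\F_N$ consist of $\emptyset$ and the compact sets $A$ with $\max A\in N_\omega$ and $f(k)\leq\max A$ for all $k\in A$.
This is a family, and $X$ is the directed union of the sets $\Dec(\Up,\F_N)$.
So $X$ is saturated.
By Lemma~\ref{lem:test}(a), $X$ contains the test theory of each constant sequence $\{k,f(k)\}$, and that of the singletons enumerating any non-empty $N\in\I$.
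Hence Lemma~\ref{lem:saturated} recovers exactly the pair $(f,\I)$ from $X$.
This proves the last claim and, with Theorem~\ref{thm:round}, that $G(X)=\Fin$.

It remains to show that each $\T\in G(G(X))$ lies in $X$.
The rules $k\Rightarrow[n,\aleph_0]$, for finite $n\leq f(k)$, define a superset of $X$ that is closed by Theorem~\ref{thm:weak}.
So the spectra $A$ of $\T$ satisfy $f(k)\leq\max A$ for $k\in A$.
In particular $\Max(\T)\subseteq S_f$.

Suppose $\Max(\T)\notin\I$, and list the countable set $\I$ as $N_0,N_1,\ldots$
Each set $\Max(\T)\setminus(N_0\cup\dots\cup N_k)$ is infinite, so we can pick distinct numbers $n_k$ from these sets.
Take a subset $J$ of $\{n_0,n_1,\ldots\}$ that is not c.e.
It has finite intersection with every member of $\I$.
Let $B_n=[n,\aleph_0]$ for $n\in J$, and $B_n=[n+1,\aleph_0]$ for the other $n\in\No$.
The theory $\T_{\mathbf B}$ is decidable, as each $B_n$ meets every cone.

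A non-empty spectrum $A$ meets $B_n$ iff $\max A>n$ or $\max A=n\in J$.
For $\T_1\in X$ the set $J\cap\Max(\T_1)$ is finite, so this condition is decidable for the spectra of $\T_1$.
Thus $\T_{\mathbf B}\in G(X)$, and $\T$ is combinable with it.
But $n\in J$ iff some spectrum of $\T$ has maximum $n$ and meets $B_n$.
So $J$ is c.e., a contradiction.\qed
\end{proof}

\section{Classification}\label{sec:class}

\subsection{Methods without computability requirements}

Call a set $X$ of decidable theories \textbf{semantic} if, whenever two decidable theories have the same set of spectra, both or neither belong to $X$.
Such a set may constrain the spectra in any way, separately or jointly, but it cannot constrain how they are assigned to formulas.

\begin{theorem}\label{thm:semantic}
Let $d=1$.
The closed semantic sets are exactly the sets $\Res$, each for a unique rounding $f$ and ideal $\I$.
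So the sharp methods with a semantic side are exactly those of Theorem~\ref{thm:round}, and there are $2^{\aleph_0}$ of them.
\end{theorem}

\begin{proof}
The sets $\Res$ are semantic by definition.
By Theorem~\ref{thm:round-sharp} they are closed and pairwise distinct.
There are $2^{\aleph_0}$ pairs $(f,\I)$, since there are $2^{\aleph_0}$ roundings and countably many c.e.\ sets.

Let $X$ be closed and semantic.
We show that it is saturated.
It is non-empty, as pure equality is combinable with every decidable theory.
Given $\T_1,\T_2\in X$, let $\mathbf A$ list their spectra, indexed by formulas.
By Lemmas~\ref{lem:fontaine} and~\ref{lem:test}, $\T_{\mathbf A}$ is decidable and combinable with every theory in $G(X)$.
So $\T_{\mathbf A}\in X$.
Let $\F$ be its family of spectra.

Take $\T\in\Dec(\Up,\F)$, and let $\mathbf A'$ interleave $\mathbf A$ with the spectra of $\T$.
The theory $\T_{\mathbf A'}$ is decidable and its set of spectra is again $\F$, so it lies in $X$.
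Every theory in $G(X)$ is combinable with $\T_{\mathbf A'}$, hence with $\T$, and so $\T\in X$.
Thus $\Dec(\Up,\F)\subseteq X$, and $X$ is saturated.
Lemma~\ref{lem:saturated} and Theorem~\ref{thm:round} now give a pair $(f,\I)$ with
$X\subseteq\Res\subseteq G(\Fin)\subseteq G(G(X))=X$.\qed
\end{proof}

\begin{corollary}
For $d=1$, Nelson--Oppen is the only sharp method with two semantic sides.
\end{corollary}

\begin{proof}
Every $\Res$ includes $\SI$.
If both sides include $\SI$, both are included in $G(\SI)=\SI$.\qed
\end{proof}

\subsection{Conditions on spectra reduce to rules}

We now allow any finite number of sorts, and queries, and consider conditions imposed on each spectrum separately.

\begin{theorem}\label{thm:rules}
Let $\Pp\subseteq\K$, and assume that $\Q=\Up$ or that $\Pp$ is limit-closed.
Then $\Dec(\Q,\Pp)$ is closed iff it equals $\Dec(\Q,\F_R)$ for some set $R$ of $\Q$-rules.
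\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:weak}.
Assume $X=\Dec(\Q,\Pp)$ is closed.

\emph{Choosing the rules.}
Let $\F_0$ be the set of spectra of theories in $X$.
For $A,A'\in\F_0\cup\{\emptyset\}$, the test theory of $(A,A',\emptyset,\emptyset,\ldots)$ is decidable and combinable with every theory in $G(X)$, so it lies in $X$.
Hence $\F_0$ is a family.
Put $\F=\F_0$ if $\Q=\Up$.
Otherwise let $\F$ be the set of limits of $\F_0$.
This is a limit-closed family, because for large $n$ the image under $\pi_n$ of a union or a cut is determined by the images of the sets involved.
In both cases $\F_0\subseteq\F\subseteq\Pp$, so $X=\Dec(\Q,\F)$.
Let $R$ consist of all $\Q$-rules obeyed by every member of $\F$.
Then $X\subseteq\Dec(\Q,\F_R)$.

\emph{Claim 1. If $p\in A\in\F_R$, then some $A'\in\F$ contains $p$ and has $A'\sim A$.}

First, if $q\in A$ and $C\in\Q$ misses $A$, then some member of $\F$ contains $q$ and misses $C$.
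To see this, find a member containing $q$ and missing $C\cap\up q$.
If $C\cap\up q$ is empty, $\Omega$ will do.
Otherwise $q\Rightarrow C$ is a rule violated by $A$, so it is not in $R$, and some member of $\F$ violates it.
Now cut this member by $U_n(q)$ for large $n$.

If $\Q\neq\Up$, this verifies the hypothesis of Lemma~\ref{lem:KM}(e), and we take $A'=\hat A$.
If $\Q=\Up$, then by (F2) there is a largest $C\in\Up$ missing $A$.
Let $q$ range over $p$ and the finitely many maximal points of $A$.
For each $q$ choose a member of $\F$ containing $q$ and missing $C$, and let $A'$ be their union.
A set in $\Up$ missing $A$ is included in $C$, while one meeting $A$ contains a maximal point of $A$.
Hence $A'\sim A$.

\emph{Claim 2. Let $A$ be a spectrum of $\T\in\Dec(\Q,\F_R)$, and let $B$ be a spectrum of a theory in $G(X)$.
If $A\sim A'\in\F$, then $B$ meets $A$ iff it meets $A'$.}

Since $\T$ is $\Q$-decidable, Lemma~\ref{lem:blind} applies to any two members of $\F$ that are $\sim$-equivalent to the same spectrum of $\T$.
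If $p\in A\cap B$, Claim~1 gives $A''\in\F$ with $p\in A''$ and $A''\sim A\sim A'$.
So $B$ meets $A'$.

Conversely, suppose $B$ meets $A'$ but misses $A$.
Let $p$ be maximal in $A'\cap B$.
For large $n$, the cell $Z_n(p)$ misses $A$, and $V_n(p)$ misses $A'\cap B$.
Then
\[
A'\cap U_n(p)\;\sim\;A\cap U_n(p)\;=\;A\cap V_n(p)\;\sim\;A'\cap V_n(p).
\]
The outer sets lie in $\F$, and the middle one is a spectrum of $\T$.
But $B$ meets the first set and misses the last, contradicting Lemma~\ref{lem:blind}.

\emph{Conclusion.}
Let $\T\in\Dec(\Q,\F_R)$.
By Claim~1, choose for each $\phi$ some $A_\phi\in\F$ with $A_\phi\sim\spec_\T(\phi)$, taking $\emptyset$ if the spectrum is empty.
The choice need not be effective: $\T$ answers all queries about $A_\phi$, so $\T_{\mathbf A}\in X$ by Lemma~\ref{lem:test}(a).
For $\T'\in G(X)$, we can therefore decide whether $A_\phi$ meets $\spec_{\T'}(\phi')$.
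By Claim~2 and Lemma~\ref{lem:fontaine}, $\T$ is combinable with $\T'$.
So $\T\in G(G(X))=X$.\qed
\end{proof}

\begin{remark}
The assumption cannot be dropped.
For $d=1$, $\Dec(\Cl,\Up)$ is the closed set of shiny theories.
It omits the theory of infinite sets, which belongs to every $\Dec(\Cl,\F_R)$.
\end{remark}

\subsection{Methods between shininess and gentleness}

Abbreviate $\Sh(\Q,\K)$ to $\Sh(\Q)$, and $\Dec(\Q,\K)$ to $\Dec(\Q)$.
For every $d$, we call the theories in $\Sh(\Up)$ shiny and those in $\Sh(\Cl)$ gentle.
As $\K$ is effective, Theorem~\ref{thm:strong} shows that both sets are closed, and that $\Sh(\Up)$ is the least closed set.

\begin{theorem}\label{thm:interval}
A set $Y$ of gentle theories is closed iff $Y=\bigcup_k\Sh(\Q_k)$ for some query families $\Q_0\subseteq\Q_1\subseteq\cdots$, not necessarily uniformly c.e.
In that case $G(Y)=\bigcap_k\Dec(\Q_k)$.
\end{theorem}

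\begin{proof}
($\Rightarrow$)
The spectra of a gentle theory form a c.e.\ collection of clopen sets, and there are only countably many such collections.
Choose $\T_0,\T_1,\ldots\in Y$ realizing all those that occur in $Y$.
Let $\Q_k$ be the query family of finite unions of cones and of spectra of $\T_0,\ldots,\T_k$.
Then $Y\subseteq\bigcup_k\Sh(\Q_k)$.
Every theory in $G(Y)$ is $\Q_k$-decidable: search for a decomposition of the query as such a union, and use Lemma~\ref{lem:fontaine}.
By Theorem~\ref{thm:comb}, $\Sh(\Q_k)\subseteq G(G(Y))=Y$.

($\Leftarrow$)
Theorem~\ref{thm:weak}, with no rules, gives the formula for $G(Y)$.
Suppose $\T\in G(G(Y))\setminus Y$.
Then $\T$ is gentle, as $\Sh(\Cl)$ is closed.
So for each $k$ it has a clopen spectrum $B_k=\spec_\T(\phi_k)$ outside $\Q_k$.
By compactness, the members of $\Q_k$ included in $B_k$ fail to cover some $p_k\in B_k$.
Adding $p_k$ to $\Omega\setminus B_k$ therefore does not change which members of $\Q_k$ it meets.

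Let $A_{\phi,k}=\Omega\setminus\spec_\T(\phi)$, with $p_k$ added when $\phi=\phi_k$ and $k\notin H$.
Fix $l$.
The additions with $k\geq l$ do not affect queries from $\Q_l$, and the finitely many others can be built into an algorithm.
So $\T_{\mathbf A}\in\Dec(\Q_l)$ for every $l$, that is, $\T_{\mathbf A}\in G(Y)$.
By Lemma~\ref{lem:test}(c), the set
\[
\{(\phi,k):A_{\phi,k}\text{ meets }\spec_\T(\phi)\}=\{(\phi_k,k):k\notin H\}
\]
is decidable.
Then the complement of $H$ is c.e., a contradiction.\qed
\end{proof}

\begin{example}
Even a single query family goes beyond $S$-shininess.
For $d=1$, let $\Q$ consist of the finite unions of intervals $[a,b]$ with $a$ finite and $b$ even or $\aleph_0$.
Then $\Sh(\Q)$ contains the theory of sets with at most two elements, but not that of singletons.
If the former theory is $S$-shiny, then $1\in S$, and so the latter is $S$-shiny too.
\end{example}

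\section{Conclusion and Future Work}\label{sec:conclusion}

With one sort, both kinds of method introduced in \cite{TZ} are now completely described.
Those with a semantic side come from a rounding and an ideal, and those between shininess and gentleness come from a chain of query families.
With finitely many sorts the second description still holds, and a closed set defined by decidability and a condition on each spectrum is defined by rules.

Three questions remain.
Theorem~\ref{thm:semantic} allows joint conditions on spectra, and we have no analogue of it for several sorts.
For non-effective rules, we described the stronger side only for one sort and $\Q=\Up$.
Finally, we do not know which sets $\Dec(\Q,\Pp)$ are closed when $\Q\neq\Up$ and $\Pp$ is not limit-closed.

\end{document}
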